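# Computing Stationary Distributions of Rapidly Converging Discrete-Event Systems in Almost-Linear Time, with Queuing Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation needs order $\epsilon^{-2}$ samples to find a stationary distribution function with uniform error $\epsilon$. The finite approximation of Li and Mehrotra needs only order $\epsilon^{-1}$ states, but it is one-dimensional, and its transition matrix again has order $\epsilon^{-2}$ entries. This paper gives a deterministic algorithm with running time $\epsilon^{-1-o(1)}$ for discrete-event systems of any fixed dimension. These are Markov chains whose coordinates are compared, copied, and shifted by constants and independent inputs. We assume that the input distributions can be tabulated efficiently with logarithmically many digits, and that the system converges at a known geometric rate. Densities, monotonicity and continuity are not required. Under Hölder and moment assumptions on the inputs, a stretched-exponential rate suffices. The output is a finitely supported signed measure whose joint distribution function has error at most $\epsilon$. The exponent 1 is optimal in the worst case, even for randomized algorithms. Applications include G/G/c+G queues with bounded service and patience times, under the usual condition for emptying, and stable tandem queues with light tails. The results are asymptotic in $\epsilon$, and the constants are large.

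**Key words:** performance evaluation, stationary distribution, discrete-event system, computational complexity.

## 1. Introduction.

Most queuing models evolve by adding random durations to event times and checking which event comes first. Their state satisfies a recursion

$$X_t=f(X_{t-1}+\xi_t),\qquad X_t\in\mathbb R^d, \tag{P1}$$

where $f$ compares, copies and shifts coordinates. Waiting times, workloads and queue lengths are differences of coordinates. Let $\pi$ be the joint steady-state law of the differences of interest. The problem is to compute a finitely supported $\hat\pi$ such that

$$\sup_z\big|\hat\pi\{y\le z\}-\pi\{y\le z\}\big|\le\epsilon . \tag{P2}$$

Li and Mehrotra [18] proposed solving (P2) deterministically for one-dimensional chains. For Lipschitz kernels satisfying their regularity conditions, a proxy chain with $N$ states has error $O(1/N)$. This order is optimal among discrete distributions, and it improves on the order $N^{-1/2}$ of an empirical distribution.

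Their comparison counts atoms. The proxy chain has $N^2$ transition probabilities, so in terms of work it has the same exponent as simulation. In higher dimensions a uniform grid also loses the advantage in atoms. We ask whether the rate $1/N$ can be attained when $N$ is the *running time* and the system is multidimensional. For rapidly converging systems of the form (P1), it can, up to a factor $N^{o(1)}$.

### 1.1. Contributions and Techniques.

**An Almost-Linear Algorithm.** For tabulated inputs and a known geometric convergence rate, we solve (P2) with a signed measure in deterministic time $\epsilon^{-1-o(1)}$ (Theorem 3). The dimension is fixed and affects only the $o(1)$ term. For regular inputs, slower convergence is allowed.

**Near-Optimality.** Already on a family of G/G/1+G queues, every algorithm needs $\Omega(\epsilon^{-1})$ evaluations of the input distributions. An algorithm that only samples the inputs needs $\Omega(\epsilon^{-2})$ samples. A deterministic algorithm that treats a Lipschitz kernel as a black box needs $\Omega(\epsilon^{-2})$ kernel values, so some structure such as (P1) is necessary (Theorem 4).

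**Distribution-Free Stability.** A discontinuous map can amplify supremum-norm errors by a constant factor per step. Over $\log(1/\epsilon)$ steps, this would change the exponent. We bound the amplification by the expected number of branch sequences that the system can follow from all initial states (Theorem 1). For adversarial inputs there can be $2^n$ such sequences in $n$ steps. For *every* i.i.d. input law, the expectation is at most $\exp(Cn/\log 2n)$, with $C$ depending only on $f$ (Theorem 2).

**A Lifted Chain.** The dynamics do not preserve the orthants of $\mathbb R^d$. We therefore replace a state by a vector of upper bounds on all its differences. On this larger space, preimages of orthants are orthants on each branch, and upward rounding never creates an impossible state. Sparse approximation and fast convolution then become compatible with the stability bound.

### 1.2. Related Literature.

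**Deterministic Methods.** For the G/G/1 queue, grids can be combined with the fast Fourier transform [13]. A grid of mesh $\epsilon$, however, has order $\epsilon^{-p}$ points in dimension $p$. The method of stochastic state classes [15] propagates joint densities on sets defined by difference constraints. Discrepancy theory shows that every probability measure has an $N$-point approximation with uniform error $(\log N)^{O(1)}/N$ [1], but this does not give a fast way to find one for an unknown stationary law. The complexity of integral equations with black-box kernels is classical [9, 14].

**Comparison with Simulation.** Array-RQMC and sequential quasi-Monte Carlo improve on independent sampling [17, 12]. The recent multidimensional bound of [8] approaches the Monte Carlo exponent as the dimension grows. Table 1 lists the guarantees, which concern different model classes. We know of no earlier $\epsilon^{-1-o(1)}$ time bound for multidimensional discrete-event systems with general inputs.

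*Table 1. Effort needed for error $\epsilon$.*

| Method | Setting | Guarantee | Effort |
|---|---|---|---|
| Monte Carlo | any dimension | probabilistic | $\epsilon^{-2}$ samples |
| Finite approximation [18] | dimension 1, Lipschitz kernel | deterministic, uniform | $\epsilon^{-2}$ matrix entries |
| Array-RQMC [17] | dimension 1, monotone, fixed horizon | root mean square | $\epsilon^{-4/3}$ particles |
| Array-RQMC [8] | regular Metropolis chains, dimension $p$, fixed horizon | root mean square | $\epsilon^{-2(p+2)/(p+3)}$ particles |
| Theorem 3 | (P1), fixed dimension, rapid convergence | deterministic, uniform | time $\epsilon^{-1-o(1)}$ |

**Borrowed Tools.** Difference bounds and the equivalence used in Subsection 3.3 come from timed automata [7, 2]. Theorem 2 is a random, quantitative relative of Buzzi's theorem that piecewise isometries have zero entropy [4]. Our sparse representation combines Fenwick's basis [10], tensor products as in sparse grids [3], and the dyadic search of [6]. Repeated coarsening comes from adaptive wavelet methods [5]. The convolution step reduces inequalities to equalities as in [20], and then applies a theorem of Fischer, Jin and Xu [11].

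### 1.3. Organization.

Section 2 defines the model and the lifted chain. Section 3 bounds error propagation. Section 4 gives the algorithm and the lower bounds. Section 5 verifies the conditions for queues, and Section 6 concludes. Appendix A states the result we use from [11].

## 2. Preliminaries.

### 2.1. Notations and Discrete-Event Systems.

Fix $d\ge2$ and put $D=d(d-1)$. The coordinates of $x\in\mathbb R^d$ are called *registers*. Let $\partial x=(x_i-x_j)_{i\ne j}\in\mathbb R^D$. For $y\in\mathbb R^D$ we set $y_{ii}=0$. Vector inequalities are coordinatewise.

An *orthant* is the empty set or a product of sets of the forms $(-\infty,z]$, $(-\infty,z)$ and $\mathbb R$. For a finite signed measure $\lambda$, let $|\lambda|$ be its total variation and let

$$\|\lambda\|=\sup_{O\text{ orthant}}|\lambda(O)|.$$

By continuity of measures, $\|\lambda\|$ is the supremum norm of the distribution function of $\lambda$.

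**Definition 1 (Discrete-Event Map).** A discrete-event map $f$ has finitely many branches $b=1,\dots,B$. Branch $b$ consists of an orthant $G_b\subseteq\mathbb R^D$ with integer thresholds, a map $\sigma_b$ of $\{1,\dots,d\}$ into itself, and a vector $a_b\in\mathbb Z^d$. The sets $\{x:\partial x\in G_b\}$ partition $\mathbb R^d$, and

$$f(x)_i=x_{\sigma_b(i)}+a_{b,i}\qquad\text{if }\partial x\in G_b .$$

Let $K\ge1$ be an integer bounding the absolute values of all thresholds and all $a_{b,i}$.

Every loop-free program built from assignments $x_i\leftarrow x_j+a$ and tests $x_i-x_j\le a$, with $a\in\mathbb Z$, defines such a map. Its branches are its feasible execution paths. This includes maxima, minima and sorting. A register that never changes serves as zero, so counters and flags can be stored. Rational constants are handled by changing the time unit.

In (P1), the inputs $\xi_t$ are i.i.d. Their coordinates are independent, with distribution functions $F_1,\dots,F_d$, and may be identically zero. The initial state is deterministic. Let $\mu_t$ be the law of $\partial X_t$. A fixed subset of the differences is *observed*, and $\pi$ is a probability law on those coordinates.

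### 2.2. Conditions.

Time is measured on a random-access machine with $O(\log(1/\epsilon))$-bit words. The map $f$ and the constants below are fixed and known to the algorithm.

**Condition 1 (Tabulated Inputs).** There is a constant $\gamma$ with the following property. For all $N\ge2$ and all $i$, one can compute in time $N^{1+o(1)}$ a list of $N$ dyadic rationals whose empirical distribution function is uniformly within $\gamma/N$ of $F_i$. Each entry has at most $\gamma\log_2N$ binary digits on either side of the point.

**Condition 2 (Known Horizon).** For each $k\ge1$ we are given a horizon $n(k)\ge1$ and an initial state in $\mathbb Z^d$ with $O(k)$ digits. From this state, the observed marginal of $\mu_{n(k)}$ is within $2^{-k}$ of $\pi$ in the norm $\|\cdot\|$.

Geometric convergence gives $n(k)=O(k)$, and stretched-exponential convergence gives $n(k)=k^{O(1)}$. The next condition is needed only when convergence is slower than geometric.

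**Condition 3 (Regular Inputs).** There are $c_0,\alpha>0$ such that, for all $i$, we have $\mathbb E|\xi_{1,i}|^{d+1}\le c_0$, and $\mathbb P(\xi_{1,i}\in J)\le c_0|J|^\alpha$ for every interval $J$ containing no integer.

### 2.3. A Lifted Transition Operator.

Define

$$\mathcal Y=\{y\in\mathbb R^D:\partial x\le y\text{ for some }x\in\mathbb R^d\},\qquad g_b(y)_{ij}=y_{\sigma_b(i)\sigma_b(j)}+a_{b,i}-a_{b,j}.$$

The set $\mathcal Y$ is closed under increasing coordinates and under adding any $\partial x$. The map $g_b$ is monotone and sends difference vectors to difference vectors, so it preserves $\mathcal Y$. Preimages of orthants under $g_b$ are orthants. The sets $G_b\cap\mathcal Y$ are disjoint, because $\partial x\le y\in G_b$ implies $\partial x\in G_b$.

Let $\nu_i$ be the law of $\partial(\xi_{1,i}\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector. For a signed measure $\lambda$ on $\mathcal Y$, set

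$$\Gamma\lambda(E)=\sum_b\lambda\big(G_b\cap g_b^{-1}E\big),\qquad P\lambda=\Gamma(\lambda*\nu_1*\dots*\nu_d).$$

Mass lying in no $G_b$ is discarded. This never happens to a difference vector. It follows that

$$P\mu_t=\mu_{t+1},\qquad|\Gamma\lambda|\le|\lambda|,\qquad\|\Gamma\lambda\|\le B\|\lambda\|,\qquad\|\lambda*\nu_i\|\le\|\lambda\|. \tag{1}$$

## 3. Errors of the Lifted Chain.

Given $\xi_1,\dots,\xi_n$, the *itinerary* of an initial state is the sequence of branches it follows in $n$ steps. Let $I_n$ be the number of distinct itineraries as the initial state ranges over $\mathbb R^d$, with $I_0=1$. It is nondecreasing in $n$. The counts and interval lengths in this section are defined by finitely many linear inequalities in the inputs, so they are measurable.

**Theorem 1 (Error Propagation).**

*(i) Every finite signed measure $\lambda$ on $\mathcal Y$ satisfies $\|P^n\lambda\|\le\mathbb EI_n\cdot\|\lambda\|$.*

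*(ii) Replace each $F_i$ by a distribution function uniformly within $\eta$ of it, and let $\mu_n'$ be the resulting law. Then $\|\mu_n'-\mu_n\|\le2dnB\eta\,\mathbb EI_n$, where the expectation uses the original inputs.*

**Theorem 2 (Number of Itineraries).**

*(a) There is $C$, depending only on $f$, such that $\mathbb EI_n\le\exp(Cn/\log 2n)$ for all $n\ge1$ and all input distributions.*

*(b) Under Condition 3, there is $C=C(f,c_0,\alpha)$ such that $\mathbb EI_n\le(2n)^C$ for all $n\ge1$. This bound persists if each $F_i$ is replaced by a distribution function uniformly within $(2n)^{-C}$ of it.*

Randomness is essential here. In the G/G/1+G queue, let the $t$th service, patience and inter-arrival times all equal $2^{-t}$. The abandonment decisions then read off the binary digits of the initial workload, so $I_n\ge2^n$.

### 3.1. Proof of Theorem 1.

(i) Fix an orthant $O$ and the inputs. For a word $w=(b_1,\dots,b_n)$, put $y_t=g_{b_t}(y_{t-1}+\partial\xi_t)$. Let $O_w$ be the set of $y_0$ such that $y_{t-1}+\partial\xi_t\in G_{b_t}$ for all $t$ and $y_n\in O$. This set is an orthant, and

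$$P^n\lambda(O)=\mathbb E\sum_w\lambda(O_w).$$

If $O_w$ meets $\mathcal Y$, then it contains some $\partial x$, and $x$ has itinerary $w$. So at most $I_n$ terms are nonzero, and each has absolute value at most $\|\lambda\|$.

(ii) Replace the $dn$ scalar inputs one at a time, in chronological order. When a coordinate of $\xi_t$ is replaced, condition on all other inputs. The values of that coordinate that produce given branches $b_t,\dots,b_n$ and $\partial X_n\in O$ form an interval. At most $B\cdot I_{n-t}(\xi_{t+1},\dots,\xi_n)$ of these intervals are nonempty, and the probability of each changes by at most $2\eta$. The later steps still have the original input law. Taking expectations and summing proves (ii). ∎

### 3.2. Proof of Theorem 2(a).

A set of initial states can split into many parts only if most parts are narrower than the set. We measure narrowness on a scale defined by the input law itself.

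*Step 1: cells.* Divide time into blocks of length $m$. For a block with inputs $\xi_1,\dots,\xi_m$, let

$$T=\Big\{z+\sum_{t\le m}\sum_{i\le d}s_{ti}\xi_{t,i}\;:\;z\in\mathbb Z,\ |z|\le2Km,\ s_{ti}\in\{-1,0,1\}\Big\}.$$

This set has at most $M=(4Km+1)3^{dm}$ points. Its *cells* are its points and the components of $\mathbb R\setminus T$. The bounded components are its *gaps*.

Let $x$ be the state at the start of the block, and fix the first $t-1$ branches. Each register tested at step $t$ equals a register of $x$, plus one coordinate of each of $\xi_1,\dots,\xi_t$, plus an integer of absolute value at most $K(t-1)$. So each test either does not depend on $x$ or compares some $x_i-x_j$ with a point of $T$. By induction on $t$, the cells containing the differences of $x$ determine the itinerary in the block.

*Step 2: a weight on lengths.* Let $\omega(E)$ be the expected number of gaps with length in $E$. Put $\beta=2D(5+2M)^{D-1}$. For $l\in[0,\infty]$, define

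$$\Phi(l)=e^{\beta\,\omega([0,l))},\qquad S(l)=\sum_{\text{gaps }E:\ |E|<l}\frac{\Phi(|E|)}{\Phi(l)}.$$

The function $\Phi$ is nondecreasing, with $1\le\Phi\le e^{\beta M}$, and $S\le M$. The quantile function $q$ of $\omega$ satisfies $\omega([0,q(s)))\le s$. Hence

$$\mathbb ES(l)=\frac1{\Phi(l)}\int_{[0,l)}\Phi\,d\omega\le\frac1{\Phi(l)}\int_0^{\omega([0,l))}e^{\beta s}\,ds\le\frac1\beta . \tag{2}$$

For a cell $E$, let $\rho(E,l)=\Phi(\min\{|E|,l\})/\Phi(l)\le1$. Every interval $J$ of length $l$ satisfies

$$\sum_{E\cap J\ne\emptyset}\rho(E,l)\le5+2S(l). \tag{3}$$

Indeed, if $J$ contains at most two points of $T$, it meets at most five cells. Otherwise, every gap between points of $T\cap J$ is strictly shorter than $l$. Such a gap $E$ and its left endpoint together contribute at most $2\Phi(|E|)/\Phi(l)$, and at most three cells remain.

*Step 3: classes.* After $s$ blocks, put two initial states in the same class if, at the start of each of these blocks, their corresponding differences lay in the same cell of that block's set $T$. By Step 1, there are at least $I_{sm}$ classes. For a class $Z$, let $l_{pq}(Z)$ be the diameter of $\{x_p-x_q:x\in Z\}$, and define

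$$w(Z)=\prod_{p\ne q}\Phi(l_{pq}(Z))^D\in[1,e^{D^2\beta M}].$$

All points of $Z$ share an itinerary. So on $Z$ the state after $s$ blocks is $(x_{\sigma(i)}+a_i)_i$ for a fixed map $\sigma$ and a fixed real vector $a$. Its $(i,j)$ difference ranges within an interval $J_{ij}$ of length $\ell_{ij}=l_{\sigma(i)\sigma(j)}(Z)$.

A subclass $Z'$ after the next block is specified by cells $E_{ij}$ meeting $J_{ij}$, one for each pair. No factor of $w$ increases from $Z$ to $Z'$. For each pair, either $\sigma(i)=\sigma(j)$ and $\rho(E_{ij},\ell_{ij})=1$, or the factor indexed by $(\sigma(i),\sigma(j))$ is multiplied by at most $\rho(E_{ij},\ell_{ij})^D$. Therefore

$$\frac{w(Z')}{w(Z)}\le\min_{i\ne j}\rho(E_{ij},\ell_{ij})^D\le\prod_{i\ne j}\rho(E_{ij},\ell_{ij}).$$

Summing over subclasses and using (3) and $S\le M$ gives

$$\sum_{Z'}\frac{w(Z')}{w(Z)}\le\prod_{i\ne j}\big(5+2S(\ell_{ij})\big)\le5^D+2(5+2M)^{D-1}\sum_{i\ne j}S(\ell_{ij}).$$

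The lengths $\ell_{ij}$ depend only on earlier blocks. By (2), the conditional expectation of the right side is at most $5^D+1$. Iterating, and using $w\ge1$, we obtain

$$\mathbb EI_{sm}\le e^{D^2\beta M}(5^D+1)^s .$$

*Step 4: block length.* We have $\beta M\le C_1^m$ for some $C_1>1$ depending only on $d$ and $K$. For large $n$, take $m=\lfloor\log n/(2\log C_1)\rfloor$ and $s=\lceil n/m\rceil$. Then $\log\mathbb EI_n\le D^2\sqrt n+O(n/\log n)$. For bounded $n$, use $I_n\le B^n$. ∎

### 3.3. Proof of Theorem 2(b).

Put $\delta=n^{-2/\alpha}/3$ and $R=C_2n(n/\delta)^d$, where $C_2\ge K$ is a large constant. Consider inputs whose distribution functions are within $\eta\le R^{-d-1}$ of the $F_i$. Call step $t$ *large* if some $|\xi_{t,i}|$ exceeds $R$. This has probability $p=O(R^{-d-1})$, and $p\le1/2$ by the choice of $C_2$.

Let $J$ be an interval of length at most $2\delta$. Within $[-n,n]$, the set $(J+\mathbb Z)\setminus\mathbb Z$ consists of $O(n)$ integer-free intervals of length at most $2\delta$. Condition 3 gives

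$$\mathbb P\big(\xi_{t,i}\in(J+\mathbb Z)\setminus\mathbb Z\big)=O\big(n(\delta^\alpha+\eta)+n^{-1}\big)=O(1/n). \tag{4}$$

Conditioning a step not to be large keeps its coordinates independent and at most doubles this bound.

*A run of at most $n$ steps, none large.* Every test compares an initial difference with a number of absolute value at most $4nR$. Order the initial registers, and shorten to $4nR+1$ every longer spacing between neighbors. This does not change the itinerary, and neither does a common translation. So it suffices to consider initial states in $O((nR/\delta)^d)$ cubes of side $\delta$.

Call two states *equivalent* if each of their differences compares in the same way ($<$, $=$ or $>$) with every integer. Equivalent states take the same branch. They remain equivalent under $f$, and when the same integer is added to a register.

Follow one cube, adding the inputs one coordinate at a time. At the start and after each addition, split each piece into equivalence classes of the current state. On a piece, every difference ranges within an interval of length at most $2\delta<1$, so a split creates at most $3^D$ pieces. An addition can cause a split only if the fresh input lies in one of $d-1$ sets of the form in (4), and these sets are determined by the past.

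Each of the at most $dn$ additions therefore multiplies the expected number of pieces by $1+O(1/n)$. So the expected number of itineraries of the run is at most some $V=O((nR/\delta)^d)$.

*All $n$ steps.* Condition on which steps are large. The number of itineraries is submultiplicative over time intervals, the runs between large steps are independent, and each large step contributes a factor of at most $B$. Hence

$$\mathbb EI_n\le V(1+pBV)^n .$$

Since $pV=O((n/\delta)^d/R)=O(1/n)$, this is $O(V)$. Both $V$ and $R^{d+1}$ are polynomially bounded in $n$, which proves (b). ∎

## 4. Complexity of Sparse Approximation.

**Theorem 3 (Stationary Distributions in Almost-Linear Time).** *Let $f$ be a discrete-event map, and let Conditions 1 and 2 hold. Assume that either*

*(a) $n(k)=O(k)$, or*

*(b) Condition 3 holds and $\log n(k)=o(\sqrt k)$.*

*Then a deterministic algorithm computes, in time $\epsilon^{-1-o(1)}$ as $\epsilon\to0$, a signed measure $\hat\pi$ with $O(\epsilon^{-1}\log^{2D}(1/\epsilon))$ atoms such that $\|\hat\pi-\pi\|\le\epsilon$. The time bound depends on the input distributions only through the constants and rates in the assumptions.*

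Fubini's theorem transfers the guarantee to performance measures.

**Corollary 1 (Steady-State Performance Measures).** *In Theorem 3, let $\phi=\int\mathbf 1_{O_s}\,\zeta(ds)$ be a measurable mixture of orthant indicators, where $\zeta$ is a finite signed measure. Then $|\int\phi\,d\hat\pi-\int\phi\,d\pi|\le\epsilon|\zeta|$.*

### 4.1. Proof Outline.

We replace the inputs by tables of size $N$ and rescale so that all data are integers. A signed measure is *admissible* if it has finite support in $\mathcal Y\cap\mathbb Z^D$ and its weights are multiples of $1/N$. An admissible $\lambda$ has at most $N|\lambda|$ atoms. The *radius* of a measure is the largest absolute value of a coordinate in its support.

Subsection 4.2 builds an admissible measure from approximate box masses. Subsection 4.3 convolves two measures without listing all pairs of atoms. Both operations can increase total variation by a polylogarithmic factor, so they cannot simply be repeated $n$ times. Subsection 4.4 arranges them in a recursion in which this loss compounds only $O(\log n)$ times.

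### 4.2. Sparse Reconstruction.

Given an integer $r\ge1$, let $2^L$ be the least power of two exceeding $2r$, and put $\Lambda=(2L+2)^D$. Translation by $r+1$ in each coordinate places the integer points of $[-r,r]^D$ in $Q=\{1,\dots,2^L\}^D$. In these coordinates, a *dyadic box* is a product of intervals $(s2^j,(s+1)2^j]\subseteq(0,2^L]$ with integers $s,j\ge0$. Each point of $Q$ lies in $(L+1)^D$ dyadic boxes. By inclusion–exclusion, $|\lambda(R)|\le2^D\|\lambda\|$ for every box $R$.

**Lemma 1 (Reconstruction).** *Let $\mu\ge0$ be a measure on $\mathcal Y\cap\mathbb Z^D$ of radius at most $r$. Suppose we can query the mass of any dyadic box with error at most $\theta$, where $\theta\ge1/N$. With $O(1+\Lambda|\mu|/\theta)$ queries, and polylogarithmic additional work per query, we can compute an admissible $\hat\mu$ such that*

$$\|\hat\mu-\mu\|\le3\Lambda\theta,\qquad|\hat\mu|\le2\Lambda|\mu| .$$

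*It has at most $\Lambda|\mu|/\theta$ atoms and radius at most $4r$.*

*Proof.* For $1\le z\le2^L$, let $p(z)$ be the largest power of two dividing $z$. Put $R_z=(z-p(z),z]$ and $\psi_z=\delta_z-\delta_{z+p(z)}$, omitting the second term if $z=2^L$.

For an integer $1\le u\le2^L$, the value $\psi_z((-\infty,u])$ is 1 if $z$ is obtained from $u$ by setting zero or more trailing binary digits to zero. Otherwise it is 0. There are at most $L$ such $z$, and their intervals $R_z$ partition $(0,u]$.

For $z\in Q$, define $R_z$ and $\psi_z$ by taking products. Comparing distribution functions gives

$$\mu=\sum_z\mu(R_z)\psi_z,\qquad\Big\|\sum_zc_z\psi_z\Big\|\le L^D\max_z|c_z|. \tag{5}$$

Now search the dyadic boxes, starting from the whole cube. *Keep* a box if its estimate exceeds $2\theta$, and in that case examine the at most $2D$ boxes obtained by halving one side. Examine no box twice. A kept box has mass greater than $\theta$, so at most $(L+1)^D|\mu|/\theta$ boxes are kept. Every box of mass greater than $3\theta$ is kept, since every box containing it also has mass greater than $3\theta$.

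If $R_z$ is kept, let $c_z$ be its estimate rounded down to a multiple of $1/N$. Otherwise let $c_z=0$. Then

$$|c_z-\mu(R_z)|\le3\theta,\qquad0\le c_z\le2\mu(R_z).$$

Set $\hat\mu=\sum_zc_z\psi_z$. The error bound follows from (5). Each $\psi_z$ has at most $2^D$ atoms, all in $Q$ and of weight $\pm1$. This gives the bounds on total variation, atoms and radius.

Finally, if $c_z\ne0$, then $R_z$ contains a point of the support of $\mu$. Every atom of $\psi_z$ dominates that point, and so lies in $\mathcal Y$ after translating back. ∎

### 4.3. Fast Convolution.

**Lemma 2 (Convolution).** *Let $\lambda\ge0$ be admissible, and let $\nu$ be uniform on a list of $N$ points of $\partial\mathbb Z^d$. Let their radii sum to at most $r$, and suppose $r,N,|\lambda|\le2^{O(k)}$. In time $(1+|\lambda|)N2^{o(k)}$ we can compute an admissible $\hat\lambda$ of radius at most $4r$ such that*

$$\|\hat\lambda-\lambda*\nu\|\le3\cdot4^D\Lambda^2/N,\qquad|\hat\lambda|\le2\Lambda|\lambda|.$$

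*Proof.* For an integer $0\le u<2^{L+1}$, let $u^{[j]}=\lfloor u/2^j\rfloor$, and let $u^{(j)}$ be its $j$th binary digit. For three such integers,

$$\mathbf 1\{u+v>z\}=\sum_{j=0}^{L}\mathbf 1\{u^{[j+1]}+v^{[j+1]}=z^{[j+1]}\}\;\mathbf 1\{u^{(j)}+v^{(j)}>z^{(j)}\}. \tag{6}$$

To see this, put $s_j=z^{[j]}-u^{[j]}-v^{[j]}$. Then $s_{L+1}=0$ and $s_j=2s_{j+1}+z^{(j)}-u^{(j)}-v^{(j)}$. If $s_{j+1}<0$ then $s_j<0$, and if $s_{j+1}\ge1$ then $s_j\ge0$. So $s_0<0$ exactly when $s_{j+1}=0>s_j$ for some $j$, and that $j$ is unique.

Regard $N\lambda$ and $N\nu$ as multisets $U$ and $V$. Translate them to have nonnegative coordinates, with total translation $r+1$, so that $U+V\subseteq Q$. Multiply (6) over the $D$ coordinates and sum over $U\times V$. This expresses $\#\{(u,v):u+v>z\}$ as a sum of entries of convolutions, at most one entry from each.

These convolutions are indexed by a position $j$ and digits $u^{(j)},v^{(j)}$ in every coordinate. Each convolves the truncations of those elements of $U$ and $V$ that have the prescribed digits. There are $(4L+4)^D=2^D\Lambda$ of them, and they do not depend on $z$.

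Encode vectors as integers in base $2^{L+1}$, so that addition causes no carries between coordinates. All integers and multiset sizes are $2^{O(k)}$. Theorem A with $\tau=1/2$ approximates each convolution with entrywise error at most $N$, in time $(1+|\lambda|)N2^{o(k)}$. Store the results in search trees.

Each pair $(u,v)$ has mass $N^{-2}$. So we can evaluate $(\lambda*\nu)\{y>z\}$ within $2^D\Lambda/N$ in time $k^{O(1)}$. By inclusion–exclusion, we can evaluate any dyadic box within $\theta=4^D\Lambda/N$. Since $\lambda*\nu$ is nonnegative and supported in $\mathcal Y$, Lemma 1 completes the proof. ∎

### 4.4. Proof of Theorem 3.

Fix a large $k$, and put $n=n(k)$ and $h=\lceil\log_2n\rceil$. In both cases $h=o(\sqrt k)$. We use tables of size $N$, chosen below with $\gamma2^k\le N\le4^k$. In this subsection, $P$, $\nu_i$ and $I_t$ refer to the chain driven by the tables.

Theorem 2 supplies integers $A_j\ge\mathbb EI_{2^j}$ for $0\le j\le h$, independent of $N$. In case (a), $\log A_j=O(2^j/(j+1))$, and these logarithms sum to $O(k/\log k)$. In case (b), $\log A_j=O(j+1)$, and they sum to $O((h+1)^2)$. Theorem 2(b) applies to the tables because $\gamma/N\le2^{-k}\le2^{-C(h+1)}$ for large $k$. In both cases,

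$$A_0A_1\cdots A_h=2^{o(k)}. \tag{7}$$

Multiply the tables, the initial state and the constants of $f$ by $2^{\lceil2\gamma k\rceil}$. All data become integers of size $2^{O(k)}$, and itineraries and norms are unchanged. With an integer $\Theta=k^{O(1)}$ specified below, define

$$e_j=\Theta^{j+1}A_0\cdots A_{j-1}/N .$$

**Approximation 1.** For admissible $\lambda$ and $1\le t\le n$, the procedure $\mathrm{Adv}(t,\lambda)$ is as follows. Write $\lambda^\pm$ for the positive and negative parts of $\lambda$.

- **Case $t=1$.** For $i=1,\dots,d$ in turn, apply Lemma 2 to $\lambda^+*\nu_i$ and $\lambda^-*\nu_i$, and replace $\lambda$ by the difference of the results. Return $\Gamma\lambda$.
- **Case $2^{j-1}<t\le2^j$, $j\ge1$.** For each sign, compute $\lambda_1=\mathrm{Adv}(2^{j-1},\lambda^\pm)$ and $\lambda_2=\mathrm{Adv}(t-2^{j-1},\lambda_1)$. Apply Lemma 1 to $P^t\lambda^\pm$, with estimates $\lambda_2(R)$ and $\theta=2^{D+1}A_{j-1}e_{j-1}$. Return the difference of the two results.

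*Radii.* Let the integer $s=2^{O(k)}$ bound both the radius of $\mu_0$ and the sum of the radii of the $\nu_i$ plus twice the rescaled $K$. One exact step increases the radius by at most $s$.

Suppose a call has input radius at most $r$, where $r\ge ns$. If $t>1$, then $P^t\lambda^\pm$ has radius at most $2r$, so the output has radius at most $8r$. If $t=1$, each convolution multiplies the bound by at most 8, and $\Gamma$ multiplies it by at most 2. So the output radius is at most $\kappa r$, with $\kappa=2\cdot8^d$.

The recursion has depth at most $h$, so all radii are at most $\kappa^{h+1}ns=2^{O(k)}$. Thus $\Lambda\le\bar\Lambda=O(k^D)$ in every application of the lemmas, regardless of $\Theta$ and $N$. Take

$$\Theta=6\cdot4^DdB(2\bar\Lambda)^d .$$

*Correctness.* We show by induction on $j$ that, for $t\le2^j$, the output is admissible and

$$|\mathrm{Adv}(t,\lambda)|\le\Theta|\lambda|,\qquad\|\mathrm{Adv}(t,\lambda)-P^t\lambda\|\le e_j. \tag{8}$$

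For $t=1$, Lemma 2 and (1) bound the total variation by $(2\bar\Lambda)^d|\lambda|$. They bound the error by $6\cdot4^DdB\bar\Lambda^2/N\le e_0$.

Since the $e_j$ increase, it remains to treat $2^{j-1}<t\le2^j$. With $t'=t-2^{j-1}$,

$$\lambda_2-P^t\lambda^\pm=(\lambda_2-P^{t'}\lambda_1)+P^{t'}\big(\lambda_1-P^{2^{j-1}}\lambda^\pm\big).$$

All these measures are supported in $\mathcal Y$. By Theorem 1(i), the left side has norm at most $2A_{j-1}e_{j-1}$, so the box estimates have error at most $\theta$. The measure $P^t\lambda^\pm$ is nonnegative and has mass at most $|\lambda^\pm|$, so Lemma 1 applies. Summing over both signs, the total variation is at most $2\bar\Lambda|\lambda|$ and the error is at most $6\bar\Lambda\theta\le e_j$. This proves (8).

*Running time.* Choose

$$N=2^k\big\lceil\Theta^{h+1}A_0\cdots A_{h-1}+2\gamma dnBA_h\big\rceil .$$

By (7) and $h=o(\sqrt k)$, we have $N=2^{k+o(k)}$, which is in the assumed range for large $k$.

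The computation of $\mathrm{Adv}(n,\mu_0)$ makes at most $4^{h+1}=2^{o(k)}$ calls. By (8), an input at depth $i$ has total variation at most $\Theta^i$. So every computed measure has total variation $2^{o(k)}$, and hence $N2^{o(k)}$ atoms. The values $\lambda_2(R)$ are tabulated by entering each atom into the $k^{O(1)}$ dyadic boxes containing it. Together with Lemmas 1 and 2, this shows that each call costs $N2^{o(k)}$, excluding its subcalls. Including the construction of the tables, the total time is $2^{k+o(k)}$.

*Final error.* The result is within $e_h\le2^{-k}$ of $P^n\mu_0$. Apply Lemma 1 once more to $P^n\mu_0$, with $\theta=2^{D-k}$. This leaves at most $\bar\Lambda2^k$ atoms and an error of at most $3\bar\Lambda2^{D-k}$. Undo the scaling, and let $\hat\pi$ be the observed marginal.

By Theorem 1(ii), passing from the tables to the true inputs costs at most $2^{-k}$. Condition 2 costs another $2^{-k}$. Hence

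$$\|\hat\pi-\pi\|\le(3\cdot2^D\bar\Lambda+2)\,2^{-k}.$$

This is at most $\epsilon$ for some $k$ with $2^k=O(\epsilon^{-1}\log^D(1/\epsilon))$. ∎

### 4.5. Near-Optimality.

Let $\mathcal F$ be the following family of G/G/1+G queues. Inter-arrival times equal 4, and patience is uniform on $[0,1]$. With probability $1/2$ the service time is uniform on $[0,1]$. Otherwise it equals $5+V$, where $V$ has a distribution function $H$ on $[0,1]$ with density in $[1/2,3/2]$. The target is the stationary virtual waiting time. By Section 5, given access to values of $H$, Theorem 3(a) applies to all of $\mathcal F$ with the same constants.

**Theorem 4 (Lower Bounds).** *Consider algorithms that achieve uniform error $\epsilon$ with probability at least $2/3$ on every instance. In the worst case:*

*(i) on $\mathcal F$, an algorithm that evaluates input distribution functions or quantile functions needs $\Omega(\epsilon^{-1})$ evaluations;*

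*(ii) on $\mathcal F$, an algorithm that only draws independent input samples needs $\Omega(\epsilon^{-2})$ samples;*

*(iii) on chains on $[0,1]$ whose transition distribution function $\kappa(x,u)$ is $3/2$-Lipschitz in each variable and has density at least $1/2$, a deterministic algorithm that only evaluates $\kappa$ needs $\Omega(\epsilon^{-2})$ evaluations.*

The proofs are standard perturbation arguments. Part (iii) adapts the classical one for integral equations [9].

*Proof.* In $\mathcal F$, the workload moves from 0 to either 0 or $1+V$, with equal probabilities. From $[1,2]$ it returns to 0, because the customer abandons. So the stationary distribution function at $1+u$ equals $2/3+H(u)/3$ for $u\in[0,1]$. Let $H_0(u)=u$, and let $\epsilon$ be small.

(i) Put $m=\lfloor1/(25\epsilon)\rfloor$. Obtain $H_j$ from $H_0$ by adding a tent of height $1/(4m)$ on $[(j-1)/m,j/m]$. The stationary laws for $H_j$ and $H_0$ are at distance $1/(12m)>2\epsilon$. So for each $j$, the run on $H_0$ must, with probability at least $1/3$, make a query that distinguishes $H_j$ from $H_0$. Each query does so for at most one $j$. At least $m/3$ queries are needed.

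(ii) Add to $H_0$ a tent of height $7\epsilon$ on $[0,1]$. The stationary law moves by more than $2\epsilon$. The chi-square divergence of the new service law from the old is $98\epsilon^2$. By Pinsker's inequality, the laws of $q$ samples are within $7\epsilon\sqrt q$ in total variation distance. This must be at least $1/3$.

(iii) Suppose the algorithm makes $q\ge1$ queries on $\kappa(x,u)=x$. Divide $[0,1]^2$ into $m^2$ equal squares, where $m=\lceil\sqrt{2q}\rceil$. Some strip of squares with a common $x$-interval contains at least $m/2$ squares with no interior query. On each of them, add a product of two tents with peak value $1/(4m)$.

The perturbation $g$ is $1/2$-Lipschitz in each variable. So the new kernel is in the class, and it gives the same answers. Its stationary distribution function $p$ has density at least $1/2$. At the midpoint $x^*$ of the strip,

$$p(x^*)-x^*=\int g(x^*,u)\,dp(u)\ge\frac12\cdot\frac m2\cdot\frac1{8m^2}=\frac1{32m}.$$

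Hence $m\ge1/(64\epsilon)$. ∎

## 5. Verifiable Sufficient Conditions.

### 5.1. Sufficient Condition for Condition 1.

**Lemma 3 (Tabulation).** *Suppose each $F_i$ satisfies the interval bound in Condition 3 and has a finite absolute moment of some positive order. Suppose also that it can be evaluated within $1/N$, at dyadic points with $O(\log N)$ digits, in time $N^{o(1)}$. Then Condition 1 holds.*

*Proof.* Write $F=F_i$. Choose powers of two $\Delta\le1\le R$, with $R$ and $1/\Delta$ polynomial in $N$, such that each open cell of the grid $\Delta\mathbb Z$ has mass at most $1/N$, as does the complement of $(-R,R)$. Let $\tilde F$ denote the computed grid values, with $\tilde F(-R)=0$ and $\tilde F(R)=1$.

For $j=1,\dots,N$, bisection finds a grid point $z_j$ with $\tilde F(z_j-\Delta)<j/N\le\tilde F(z_j)$. Then $F(z_j)\ge(j-1)/N$ and $F(z_j-)<(j+2)/N$. So for every $u$, the number of $z_j\le u$ differs from $NF(u)$ by at most 3. ∎

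The lemma allows atoms at integers, unbounded densities and singular Hölder laws.

### 5.2. G/G/c+G Queue and Network Examples.

In these examples all primitive sequences are i.i.d. and mutually independent. We write $T$, $S$ and $Y$ for inter-arrival, service and patience times.

**Theorem 5 (Queuing Systems).** *Suppose the inputs satisfy Condition 1. The conclusion of Theorem 3 holds for each of the following laws.*

*(i) The stationary workload vector at arrivals in a first-come-first-served G/G/c+G queue, if $S$ and $Y$ are bounded and $\mathbb P(S<T)>0$.*

*(ii) The stationary vector of times from a customer's arrival to its departure from each of $q$ first-come-first-served single-server stations in tandem, with unlimited buffers and $\mathbb ES_j<\mathbb ET$ for all $j$. Here we assume either that every $S_j$ has a finite exponential moment, or that the inputs satisfy Condition 3 and $\mathbb E\exp(S_j^{\,\beta})<\infty$ for some $\beta>0$ and all $j$.*

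*(iii) The limiting queue-length vector, in continuous time, of an open network with finitely many classes and servers, renewal arrivals, Markov routing and non-preemptive static priorities. Here we assume that no inter-arrival or service time is identically zero, and that the law started from the empty state converges in $\|\cdot\|$ with a known exponential bound.*

*Proof.* (i) We use the representation of Kiefer and Wolfowitz [16]. The registers are the current arrival epoch $a$, the times $v_1\le\dots\le v_c$ at which the servers are next available, and copies $y=a$ and $z=v_1$. All start at 0. One step adds $T,Y,S$ to $a,y,z$, respectively, and then executes:

1. If $y>v_1$, set $v_1\leftarrow z$.
2. Set $v_i\leftarrow\max(v_i,a)$ for all $i$, and sort the $v_i$.
3. Set $y\leftarrow a$ and $z\leftarrow v_1$.

This is a discrete-event map, and the workloads are the differences $W_i=v_i-a$.

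Let $\bar w>0$ be the sum of upper bounds on $S$ and $Y$. The set $\{W_c\le\bar w\}$ is invariant, and one step takes $W_c$ to at most $(W_c+S-T)^+$. Choose $\delta,p>0$ with $\mathbb P(S-T\le-\delta)\ge p$, and put $m=\lceil\bar w/\delta\rceil$. From every state of this set, the system is empty after $m$ steps with probability at least $p^m$. By Doeblin's coupling, the stationary law is unique, and the distance to it after $n$ steps is at most $(1-p^m)^{\lfloor n/m\rfloor}$. So $n(k)=km\lceil p^{-m}\rceil$ satisfies Condition 2.

(ii) The departure times satisfy $v_{n,j}=\max(v_{n-1,j},v_{n,j-1})+S_{n,j}$, where $v_{n,0}$ is the $n$th arrival epoch. With a phase counter and one scratch register per input, each customer takes $q+1$ steps of (P1).

Unrolling the recursion writes $v_{n,j}-v_{n,0}$ as a maximum over lags $0\le l<n$. Lag $l$ contributes at most $(l+1)^q$ terms, each a sum of $l+j$ service times minus $l$ inter-arrival times. The stationary vector is the same maximum over all $l\ge0$ [19]. The term with $l=0$ is nonnegative, so the two vectors agree unless a term with $l\ge n$ is positive.

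With exponential moments, choose $\vartheta>0$ so small that $\varphi=\max_j\mathbb Ee^{\vartheta S_j}$ satisfies $\varrho=\varphi\,\mathbb Ee^{-\vartheta T}<1$. The probability of disagreement is at most $q\varphi^q\sum_{l\ge n}(l+1)^q\varrho^l$. Theorem 3(a) applies.

Under the second assumption, cap $T$ at a constant that preserves $\mathbb ES_j<\mathbb ET$. This only increases the terms. The probability that some service time involved at lag $l$ exceeds $l^{1/4}$ is $O(l\exp(-l^{\beta/4}))$. After capping service times at $l^{1/4}$, Hoeffding's inequality bounds the probability that a given term is positive by $\exp(-\Omega(\sqrt l))$. Summing over terms and lags gives $n(k)=k^{O(1)}$, so Theorem 3(b) applies.

(iii) Choose an integer time $\tau=O(k)$ at which the law is within $2^{-k-1}$ of its limit. Use registers for zero, $\tau$, the current time, the queue lengths, the classes in service and the pending event times. Add scratch registers for fresh durations and routing draws, and a phase counter. Each event takes a bounded number of steps, with ties resolved in a fixed order. The queue lengths are frozen once the next event is later than $\tau$.

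Each arrival stream and each server–class pair consumes i.i.d. durations $U$ one after another. The probability that it completes $n$ of them by time $\tau$ is at most $e^{\tau}(\mathbb Ee^{-U})^n$. So $O(k)$ steps reach time $\tau$ except with probability $2^{-k-1}$, and Theorem 3(a) applies. ∎

For $c=1$, part (i) is the example of Li and Mehrotra [18], with their differentiability assumptions replaced by Condition 1. For every $c$, Corollary 1 gives error $O(\epsilon)$ for the no-wait probability, the abandonment probability and the mean waiting time.

## 6. Conclusion.

For discrete-event systems of fixed dimension with tabulated inputs and a known geometric convergence rate, the joint stationary distribution function can be computed deterministically in time $\epsilon^{-1-o(1)}$. In this class, the rate that Li and Mehrotra showed to be optimal for the number of atoms is, up to a subpolynomial factor, also the optimal rate for the total work.

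The result has several limits. The overhead grows quickly with the dimension and the mixing time, and we make no claim about practical speed. The output is a signed measure, not the stationary law of a proxy chain. Dynamics that rescale clocks, such as processor sharing, fall outside Definition 1. It remains open whether the overhead can be made polynomial in the horizon and $\log(1/\epsilon)$, and whether a joint probability measure can be produced in the same time.

## Appendix A. Cited Theorem from the Literature.

For a multiset $U$ of integers, let $1_U$ be its vector of multiplicities and $|U|$ its size.

**Theorem A (Theorem 1.9 in [11], arXiv version).** *Let $U,V\subseteq\{0,\dots,Z-1\}$ be multisets of size at most $Z$, and let $\tau>0$. A deterministic algorithm running in time $(\tau^{-1}|U|+|V|)\,Z^{o(1)}$ computes a vector $g$ with $O(\tau^{-1}|U|\log^2Z)$ nonzero entries such that $\|g-1_U*1_V\|_\infty\le\tau|V|$.*
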